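# Consistency of Filtering Posterior Sampling — A Rejection Sampling Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Filtering Posterior Sampling with Sequential Monte Carlo (FPS-SMC) solves linear inverse problems by running a particle filter along the backward process of a diffusion model. The main theorem of Dou & Song (2024) says that its output converges to the solution of a filtering problem as the particle size $M$ grows, and that this solution is the Bayesian posterior. We prove the convergence by a short coupling. A particle filter whose particles are computed on demand is a plain rejection sampler until it picks the same index twice, so a birthday bound completes the proof. The argument needs no law of large numbers and no error recursion. It gives convergence in total variation, at rate $1/M$ for each measurement sequence. The identification of the limit with the posterior follows under a premise that Dou & Song take for granted. Their own measurement sequence violates this premise, and we show by a Gaussian example that the identification is then false. For a reweighted algorithm, the same coupling gives convergence to the true posterior without the premise.

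## 1 Introduction

Diffusion models (Ho et al., 2020) are widely used as priors for inverse problems. Sequential Monte Carlo is an attractive way to condition them on data, because its error can be reduced by adding particles (Trippe et al., 2022; Wu et al., 2023; Cardoso et al., 2023). For FPS-SMC, this guarantee is Proposition 4.1 of Dou & Song (2024).

Existing consistency proofs for particle filters fall into three groups. The first follows the empirical measure of the particles through time (Crisan & Doucet, 2002). Its simplest form that we know (Sanz-Alonso & Al-Ghattas, 2024, Theorem 9.9) combines a Monte Carlo variance bound, a stability estimate for normalizing the weights, and a recursion for the error, and gives the rate $M^{-1/2}$. The proof of Dou & Song is a qualitative argument of this kind. The second group controls a martingale built from the estimated normalizing constants (Golowich et al., 2026). The third reaches the rate $1/M$, through fluctuation analysis (Del Moral et al., 2007) or through filters conditioned to contain a given trajectory (Andrieu et al., 2018; Huggins & Roy, 2019). All three must control a random normalization shared by dependent particles.

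We avoid that normalization altogether. We write the particle filter as a seven-line recursive program, and observe that deleting one line turns it into an exact rejection sampler. The two programs agree until an index repeats, and the only estimate in the proof is a union bound on that event. The convergence of particle filters is classical, and Huggins & Roy (2019) obtain a better constant. Our contribution is the proof.

Its ingredients have earlier sources. Resampling by rejection appears in Murray et al. (2016). The closest argument we know is that of Graham & Méléard (1997), who explore the interactions of a Boltzmann particle backward in time and couple them with a tree. Comparing two programs that agree until a collision is the standard proof of the switching lemma in cryptography (Bellare & Rogaway, 2006). We are not aware of an earlier use of these ideas to compare a particle filter with a rejection sampler.

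One part of the original statement needs a correction. We prove all of it under the premise that the generated measurements follow the conditional law of the filtering model (Proposition 4.1). If they are instead generated by noise sharing, as Dou & Song prescribe, the algorithm still converges, but **its limit need not be the Bayesian posterior** (Proposition 4.2). The statement read literally therefore has no proof. This error differs from the biases due to finite particle size and finite time horizon discussed by Corenflos et al. (2025). Proposition 4.3 removes it.

## 2 Background

**Linear Inverse Problems** We observe $\mathbf y_0=\boldsymbol A\mathbf x_0+\mathbf n$, where $\mathbf x_0\in\mathbb R^D$ has prior $q(\mathbf x_0)$ and $\mathbf n\sim\mathcal N(0,\sigma^2\boldsymbol I)$ is independent noise with $\sigma>0$. The goal is to sample from $q(\mathbf x_0\mid\mathbf y_0)$.

**Diffusion Models** The forward process $q(\mathbf x_{0:N})$ is given by $\mathbf x_k=a_k\mathbf x_{k-1}+b_k\mathbf z_k$, with $a_k>0$ and independent standard Gaussians $\mathbf z_k$. Put $c_k=a_1\cdots a_k$ and $c_0=1$. The backward process $p_\theta(\mathbf x_{0:N})$ starts from a law $p_N$ and moves from level $k$ to level $k-1$ by a Markov kernel $P_k$. We allow arbitrary $p_N$ and $P_k$, and write $P_kf(\mathbf x)=\int f(\mathbf x')P_k(\mathbf x,\mathrm d\mathbf x')$.

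**The Filtering Model** Attach to the backward process conditionally independent measurements $\mathbf y_k\sim\mathcal N(\boldsymbol A\mathbf x_k,c_k^2\sigma^2\boldsymbol I)$, for $0\le k\le N$. By Bayes' rule,

$$
p_\theta(\mathrm d\mathbf x_{0:N}\mid\mathbf y_{0:N})\propto p_\theta(\mathrm d\mathbf x_{0:N})\prod_{k=0}^N g_k(\mathbf x_k),\qquad g_k(\mathbf x)=\exp\Big(-\frac{\|\mathbf y_k-\boldsymbol A\mathbf x\|^2}{2c_k^2\sigma^2}\Big).\tag{1}
$$

**FPS-SMC** Given $\mathbf y_0$, the method first draws $\mathbf y_{1:N}$ from some law $\rho$. Dou & Song use the *noise-sharing* law

$$
\mathbf y_k=a_k\mathbf y_{k-1}+b_k\boldsymbol A\mathbf z_k.\tag{2}
$$

The method then runs Algorithm 1 with

$$
\mu(\mathrm d\mathbf x)\propto g_N(\mathbf x)p_N(\mathrm d\mathbf x),\qquad w_k=P_kg_{k-1},\qquad K_k(\mathbf x,\mathrm d\mathbf x')=\frac{g_{k-1}(\mathbf x')P_k(\mathbf x,\mathrm d\mathbf x')}{w_k(\mathbf x)}.\tag{3}
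$$

In their notation, $\mu$ is $p_\theta(\mathbf x_N\mid\mathbf y_N)$, the proposal $K_k$ is $p_\theta(\mathbf x_{k-1}\mid\mathbf x_k,\mathbf y_{k-1})$, and $w_k$ is a constant multiple of the resampling weight $p_\theta(\mathbf y_{k-1}\mid\mathbf x_k)$. Note that $0<w_k\le1$.

> **Algorithm 1** The Particle Filter
>
> 1. Draw $\mathbf x_N^{(j)}\sim\mu$ independently for $j\in[M]=\{1,\dots,M\}$.
> 2. For $k=N,\dots,1$:
>    - Draw $\overline{\mathbf x}_{k-1}^{(j)}\sim K_k(\mathbf x_k^{(j)},\cdot)$ independently for $j\in[M]$.
>    - Independently for each $i\in[M]$, choose $J$ with probability proportional to $w_k(\mathbf x_k^{(J)})$ and set $\mathbf x_{k-1}^{(i)}=\overline{\mathbf x}_{k-1}^{(J)}$.
> 3. Output a uniformly chosen $\mathbf x_0^{(i)}$.

By symmetry, the output has the same law as $\mathbf x_0^{(1)}$. We write $d_{\rm TV}(\nu,\pi)=\sup_B|\nu(B)-\pi(B)|$.

## 3 Particle Filtering as Rejection Sampling

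In this section, $\mu$ is any probability law, the $K_k$ are any Markov kernels, and the $w_k$ are any measurable functions with values in $(0,1]$.

Consider the following *attempt*. Draw $\mathbf x_N\sim\mu$. For $k=N,\dots,1$, draw $\mathbf x_{k-1}\sim K_k(\mathbf x_k,\cdot)$ and then give up with probability $1-w_k(\mathbf x_k)$. The probability of reaching the end with $\mathbf x_0\in B$ is

$$
\gamma(B)=\int\mathbf 1_B(\mathbf x_0)\,\mu(\mathrm d\mathbf x_N)\prod_{k=1}^Nw_k(\mathbf x_k)K_k(\mathbf x_k,\mathrm d\mathbf x_{k-1}).\tag{4}
$$

Let $Z=\gamma(\mathbb R^D)>0$ and $\pi=\gamma/Z$. *Rejection sampling* makes independent attempts until one succeeds. Its output has law $\pi$, and the number $R$ of attempts is geometric with success probability $Z$.

**Theorem 3.1.** *The output law $\nu$ of Algorithm 1 satisfies*

$$
d_{\rm TV}(\nu,\pi)\le\frac{N(1-Z)}{MZ^2}.
$$

*Proof.* Algorithm 2 uses a table of cells $(k,j)\in[N]\times[M]$, all empty at the start.

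**Algorithm 2** The Recursive Procedure Draw($k$)

```
1: if k = N then return a new sample from μ
2: loop
3:     pick J uniformly from [M]
4:     if cell (k+1, J) is empty then
5:         x ← Draw(k+1);  sample x' ~ K_{k+1}(x, ·);  write (x, x') in cell (k+1, J)
6:     read (x, x') from cell (k+1, J)
7:     with probability w_{k+1}(x), return x'
```

**Step 1: With line 4, Draw(0) is the particle filter.** Pick uniform indices $J$, accepting each with probability $w_k(\mathbf x_k^{(J)})$, and stop at the first acceptance. This terminates almost surely and selects $J$ with probability proportional to its weight. Perform every resampling in Algorithm 1 this way.

Let cell $(k,j)$ hold $(\mathbf x_k^{(j)},\overline{\mathbf x}_{k-1}^{(j)})$. Give each cell, and also $\mathbf x_0^{(1)}$, its own independent stream of random numbers. Each is then a function of its own stream and of the cells it inspects one level up. Its value is therefore unchanged if we postpone computing each cell until it is first inspected. Draw(0) computes $\mathbf x_0^{(1)}$ in exactly this order, and never reads a random number twice. Its output has law $\nu$.

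**Step 2: Without line 4, Draw(0) is rejection sampling.** Delete the test, so that line 5 always runs. Now $J$ only names the place where a new pair is written and immediately read back. The recursion climbs to level $N$, samples from $\mu$, and comes down, moving by $K_k$ and surviving with probability $w_k(\mathbf x_k)$. After a rejection it climbs to level $N$ again. Each trip up and down is a new attempt, so the output has law $\pi$.

**Step 3: The two programs agree until an index repeats.** Run both on the same random numbers. They behave identically until some index is picked a second time at the same level. In the second program, the indices have no effect on the attempts, so given the attempts they are independent and uniform. Each attempt picks at most one index at each of the $N$ levels. By a union bound over pairs,

$$
d_{\rm TV}(\nu,\pi)\le\mathbb P(\text{an index repeats})\le\frac NM\,\mathbb E\binom R2=\frac{N(1-Z)}{MZ^2}.\qquad\square
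$$

**Remark 3.1.** The proof also recovers what the empirical-measure approach gives. Calling Draw(0) $r\le M$ times without clearing the table produces $\mathbf x_0^{(1)},\dots,\mathbf x_0^{(r)}$. Now $R$ is a sum of $r$ independent geometric variables, so their joint law is within $Nr(r+1)/(2MZ^2)$ of $\pi^{\otimes r}$. With $r=2$, it follows that particle averages of bounded functions converge in mean square. Starting from Draw($k$) treats the intermediate levels.

## 4 Consistency of FPS-SMC

### 4.1 Convergence to the Filtering Solution

Dou & Song assume a perfect score and no discretization error. Their proof fixes $N$ and uses these assumptions to equate the backward kernels and the initial law with the true ones. We state that hypothesis directly.

**Assumption 4.1.** *The backward process is exact: $p_\theta(\mathbf x_{0:N})=q(\mathbf x_{0:N})$.*

Under this assumption we write $p^*$ for the filtering model. Let $\nu_M$ be the output law of FPS-SMC given $\mathbf y_0$.

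**Proposition 4.1.** *For every backward process, every $\mathbf y_0$ and every $\rho$,*

$$
\nu_M\longrightarrow\int p_\theta(\mathbf x_0\in\cdot\mid\mathbf y_{0:N})\,\rho(\mathrm d\mathbf y_{1:N})\qquad\text{as }M\to\infty,
$$

*in total variation, and hence weakly. If Assumption 4.1 holds and*

$$
\rho=p^*(\mathbf y_{1:N}\mid\mathbf y_0),\tag{5}
$$

*then the limit is $p^*(\mathbf x_0\mid\mathbf y_0)=q(\mathbf x_0\mid\mathbf y_0)$.*

*Proof.* Fix $\mathbf y_{1:N}$. By (3), $w_k(\mathbf x)K_k(\mathbf x,\mathrm d\mathbf x')=g_{k-1}(\mathbf x')P_k(\mathbf x,\mathrm d\mathbf x')$. Comparing (4) with (1) gives $\pi=p_\theta(\mathbf x_0\mid\mathbf y_{0:N})$. By Theorem 3.1, the distance from $\nu_M$ to the stated limit is at most

$$
\int\min\Big\{1,\frac{N}{MZ(\mathbf y_{0:N})^2}\Big\}\,\rho(\mathrm d\mathbf y_{1:N}),
$$

which tends to zero by bounded convergence. Under Assumption 4.1 and (5), the law of total probability identifies the limit as $p^*(\mathbf x_0\mid\mathbf y_0)$. This equals $q(\mathbf x_0\mid\mathbf y_0)$, since the two models have the same prior and the same likelihood for $\mathbf y_0$. $\square$

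This completes the proof of the original conclusion under (5). That premise is the identity $p_\theta(\mathbf y_{1:N}\mid\mathbf y_0)=q(\mathbf y_{1:N}\mid\mathbf y_0)$, which Dou & Song assert in their Section 3 and use in the last step of their Appendix D.2.

### 4.2 Further Analysis of the Measurement Sequence

The noise-sharing law (2) does not satisfy (5) in general. When the same $\mathbf z_k$ drive both sequences,

$$
\mathbf y_k-\boldsymbol A\mathbf x_k=c_k(\mathbf y_0-\boldsymbol A\mathbf x_0).
$$

Each residual has the marginal law that (1) requires, but all are multiples of one noise vector. The filter treats them as independent and so trusts the measurement too much.

For a quick check, take $q(x_0)=\mathcal N(0,1)$, $A=\sigma=N=1$ and $a_1^2=b_1^2=1/2$. Then $p^*(x_1\mid y_1)=\mathcal N(2y_1/3,\,1/3)$. A second Kalman step shows that $p^*(x_0\mid y_0,y_1)$ has mean $\frac25(a_1y_1+y_0)$. Averaging over (2) gives $3y_0/5$, whereas the posterior mean is $y_0/2$.

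The next result shows that finer time steps do not remove the error. Write $\beta_k=b_k^2$, $\alpha_k=a_k^2=1-\beta_k$ and $\overline\alpha_k=c_k^2$ for a variance preserving schedule.

**Proposition 4.2.** *Let $q(x_0)=\mathcal N(0,1)$, $A=1$ and $\sigma=1/2$. Take any variance preserving schedule with $0<\beta_k\le1/50$ and $\overline\alpha_N\le1/2$, and use the exact backward process. Draw $y_0$ from its marginal law and $y_{1:N}$ from (2). For every $M$, the output of FPS-SMC satisfies*

$$
\mathbb E(x_0-y_0)^2\le\tfrac{29}{30}\sigma^2,
$$

*while a posterior sample gives exactly $\sigma^2$. Consequently, no limit in $M$ and these schedules, joint or iterated, gives weak convergence to $q(x_0\mid y_0)$ for almost every $y_0$.*

*Proof.* See Appendix A. $\square$

The admissible schedules include the linear schedule of Ho et al. (2020) and arbitrarily fine discretizations.

### 4.3 FPS-SMC with Corrected Weights

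To reach the posterior without (5), we divide out each auxiliary likelihood after it has guided the particles. This is the usual twisting construction (Wu et al., 2023; Cardoso et al., 2023), which Zhao (2025) applies along a noised measurement sequence. We add a defensive constant (Hesterberg, 1995) to keep the weights bounded.

Fix $\varepsilon>0$. Put $h_0=g_0$ and $h_k=g_k+\varepsilon$ for $k\ge1$, and replace (3) by

$$
\mu(\mathrm d\mathbf x)\propto h_N(\mathbf x)p_N(\mathrm d\mathbf x),\qquad w_k=\frac{\varepsilon}{1+\varepsilon}\cdot\frac{P_kh_{k-1}}{h_k},\qquad K_k(\mathbf x,\mathrm d\mathbf x')=\frac{h_{k-1}(\mathbf x')P_k(\mathbf x,\mathrm d\mathbf x')}{P_kh_{k-1}(\mathbf x)}.\tag{6}
$$

The kernel $K_1$ is unchanged. For $k\ge2$, $K_k$ mixes the original proposal with the unconditional step at odds $P_kg_{k-1}(\mathbf x):\varepsilon$. For Gaussian backward kernels, everything remains available in closed form.

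**Proposition 4.3.** *Under Assumption 4.1, for every $\mathbf y_0$ and every $\rho$, including (2), the output law of Algorithm 1 with (6) is within $C/M$ of $q(\mathbf x_0\mid\mathbf y_0)$ in total variation. The constant $C$ does not depend on $M$ or $\rho$.*

*Proof.* See Appendix B. $\square$

## 5 Conclusion

A particle filter is a rejection sampler that reuses its intermediate draws, and with many particles it rarely reuses any. This observation proves the convergence of FPS-SMC with one union bound. The limit is the Bayesian posterior when the measurement sequence follows the filtering model, or when the weights are corrected. With noise sharing and the original weights, it need not be. Our constants can grow exponentially with $N$, and we make no claim about efficiency at practical particle sizes.

## References

Christophe Andrieu, Anthony Lee, and Matti Vihola. Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli*, 24(2), 2018.

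Mihir Bellare and Phillip Rogaway. The security of triple encryption and a framework for code-based game-playing proofs. In *EUROCRYPT*, 2006.

Gabriel Cardoso, Yazid Janati El Idrissi, Sylvain Le Corff, and Eric Moulines. Monte Carlo guided diffusion for Bayesian linear inverse problems. *arXiv:2308.07983*, 2023.

Adrien Corenflos, Zheng Zhao, Simo Särkkä, Jens Sjölund, and Thomas B. Schön. Conditioning diffusion models by explicit forward-backward bridging. In *AISTATS*, 2025.

Dan Crisan and Arnaud Doucet. A survey of convergence results on particle filtering methods for practitioners. *IEEE Transactions on Signal Processing*, 50(3), 2002.

Pierre Del Moral, Arnaud Doucet, and Gareth W. Peters. Sharp propagation of chaos estimates for Feynman–Kac particle models. *Theory of Probability and Its Applications*, 51(3):459–485, 2007.

Zehao Dou and Yang Song. Diffusion posterior sampling for linear inverse problem solving: A filtering perspective. In *ICLR*, 2024.

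Noah Golowich, Fan Chen, Dhruv Rohatgi, Raghav Singhal, Carles Domingo-Enrich, Dylan J. Foster, and Akshay Krishnamurthy. Reject, resample, repeat: Understanding parallel reasoning in language model inference. *arXiv:2603.07887*, 2026.

Carl Graham and Sylvie Méléard. Stochastic particle approximations for generalized Boltzmann models and convergence estimates. *The Annals of Probability*, 25(1):115–132, 1997.

Tim Hesterberg. Weighted average importance sampling and defensive mixture distributions. *Technometrics*, 37(2), 1995.

Jonathan Ho, Ajay Jain, and Pieter Abbeel. Denoising diffusion probabilistic models. In *NeurIPS*, 2020.

Jonathan H. Huggins and Daniel M. Roy. Sequential Monte Carlo as approximate sampling: Bounds, adaptive resampling via ∞-ESS, and an application to particle Gibbs. *Bernoulli*, 25(1), 2019.

Lawrence M. Murray, Anthony Lee, and Pierre E. Jacob. Parallel resampling in the particle filter. *Journal of Computational and Graphical Statistics*, 25(3), 2016.

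Daniel Sanz-Alonso and Omar Al-Ghattas. A first course in Monte Carlo methods. *arXiv:2405.16359*, 2024.

Brian L. Trippe, Jason Yim, Doug Tischer, David Baker, Tamara Broderick, Regina Barzilay, and Tommi Jaakkola. Diffusion probabilistic modeling of protein backbones in 3D for the motif-scaffolding problem. *arXiv:2206.04119*, 2022.

Luhuan Wu, Brian L. Trippe, Christian A. Naesseth, David M. Blei, and John P. Cunningham. Practical and asymptotically exact conditional sampling in diffusion models. *arXiv:2306.17775*, 2023.

Zheng Zhao. Generative diffusion posterior sampling for informative likelihoods. *arXiv:2506.01083*, 2025.

## A Proof of Proposition 4.2

The forward chain is stationary and reversible, so the exact backward process has $p_N=\mathcal N(0,1)$ and $P_k(x,\cdot)=\mathcal N(a_kx,\beta_k)$.

Put $s_k=\overline\alpha_k\sigma^2\le1/4$. The sequence $y_{0:N}$ is a centered Gaussian Markov chain with $\operatorname{Var}y_k=1+s_k$. The particles at level $k$ are exchangeable, and are functions of $y_{k:N}$ and of randomness independent of $y_{0:N}$. Define $\delta_k$ by

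$$
\mathbb E(x_k^{(1)}-y_k)^2=(1-\delta_k)s_k.
$$

The pair $(x_N^{(1)},y_N)$ has its true joint law, so $\delta_N=0$. We must show that $\delta_0\ge1/30$.

**Step 1: One iteration.** Suppose $\delta_k\ge0$. Drop the subscript $k$ from $a_k,\alpha_k,\beta_k$, and write

$$
s=s_{k-1},\qquad\lambda=\frac{s}{s+\beta},\qquad u_j=ax_k^{(j)}-y_{k-1}.
$$

Gaussian conditioning in (3) gives

$$
\overline x_{k-1}^{(j)}-y_{k-1}=\lambda u_j+\sqrt{\lambda\beta}\,\xi_j,\qquad w_k(x_k^{(j)})\propto\exp\Big(-\frac{u_j^2}{2(s+\beta)}\Big),
$$

where the $\xi_j$ are standard Gaussians independent of the $u_j$ and of the resampled indices. The weights decrease in $u_j^2$, so the weighted average of the $u_j^2$ is at most their plain average. Hence

$$
(1-\delta_{k-1})s\le\lambda^2\,\mathbb Eu_1^2+\lambda\beta.\tag{7}
$$

Write $u_1=ae-r$, where

$$
e=x_k^{(1)}-y_k,\qquad r=y_{k-1}-ay_k=\beta y_{k-1}-a\sqrt\beta\,z_k.
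$$

Direct computation gives

$$
\mathbb Ee^2=(1-\delta_k)\alpha s\le\tfrac14,\qquad\mathbb Er^2=\beta+\beta^2s,\qquad\mathbb E[r\mid y_{k:N}]=\frac{a\beta s}{1+s_k}\,y_k.
$$

The last variable has $L^2$ norm at most $\beta s$. Since $e$ and $r$ are independent given $y_{k:N}$, the Cauchy–Schwarz inequality gives $|\mathbb E[er]|\le\beta s/2$. Therefore

$$
\mathbb Eu_1^2\le\alpha^2(1-\delta_k)s+\beta s+\beta+\beta^2s.
$$

Insert this in (7), and use $s=\lambda^2(s+\beta)+\lambda\beta$ and $1-\alpha^2=2\beta-\beta^2$. We obtain

$$
\delta_{k-1}\ge\lambda^2\big(\alpha^2\delta_k+\beta(1-2\beta)\big).\tag{8}
$$

By downward induction, every $\delta_k$ is nonnegative and (8) holds for every $k\ge1$.

**Step 2: Accumulating the gap.** Let $n$ be the first index with $\overline\alpha_n\le1/2$. For $1\le k\le n$ we have $s>1/8$, so $\lambda\ge(1+8\beta)^{-1}\ge\alpha^8$. Moreover,

$$
\alpha^{16}(1-2\beta)\ge1-18\beta\ge\tfrac{16}{25},\qquad\beta\ge\frac{1-\alpha^{18}}{18}.
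$$

Thus (8) gives $\delta_{k-1}\ge\alpha_k^{18}\delta_k+(1-\alpha_k^{18})/29$. Iterating from $\delta_n\ge0$ yields

$$
\delta_0\ge\frac{1-\overline\alpha_n^{18}}{29}\ge\frac{1-2^{-18}}{29}>\frac1{30}.
$$

**Step 3: Passing to limits.** For each $y_0$, the map $\nu\mapsto\int(x-y_0)^2\,\nu(\mathrm dx)$ is lower semicontinuous under weak convergence. By Fatou's lemma, the bound $\frac{29}{30}\sigma^2$ passes to any family of laws that is a weak limit of output laws for almost every $y_0$. Applying this twice covers iterated limits. A posterior sample gives $(x_0,y_0)$ its true joint law, under which $\mathbb E(x_0-y_0)^2=\sigma^2$. So the posterior is not such a limit. $\square$

## B Proof of Proposition 4.3

Fix $\mathbf y_{1:N}$ and put $\kappa=\varepsilon/(1+\varepsilon)$. For $k\ge1$ we have $0<P_kh_{k-1}\le1+\varepsilon$ and $h_k\ge\varepsilon$, so the weights in (6) lie in $(0,1]$. The product in (4) telescopes:

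$$
\mu(\mathrm d\mathbf x_N)\prod_{k=1}^Nw_k(\mathbf x_k)K_k(\mathbf x_k,\mathrm d\mathbf x_{k-1})=\frac{\kappa^N}{\int h_N\,\mathrm dp_N}\;g_0(\mathbf x_0)\,p_\theta(\mathrm d\mathbf x_{0:N}).
$$

Under Assumption 4.1, this gives $\pi=q(\mathbf x_0\mid\mathbf y_0)$ and

$$
Z\ge Z_0:=\frac{\kappa^N}{1+\varepsilon}\int g_0(\mathbf x_0)\,q(\mathrm d\mathbf x_0)>0.
$$

Neither $\pi$ nor $Z_0$ depends on $\mathbf y_{1:N}$. Applying Theorem 3.1 and averaging over $\rho$ proves the claim with $C=N/Z_0^2$. $\square$
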